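\documentclass[aps,pra,amsmath,amsfonts,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\def\DD{\mathcal{D}}
\def\tr{\operatorname{tr}}
\def\Str{\operatorname{Str}}
\def\re{\operatorname{Re}}
\def\bW{\overline{W}}

\begin{document}

\title{A short derivation of the generating function of the zero-dimensional
supersymmetric non-linear sigma model in the unitary class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the formula of Ran\c con and Balog for the
generating function of the zero-dimensional, $4\times4$ supersymmetric
non-linear sigma model of the unitary class. For a diagonal source, the
generating function is a quadratic polynomial in the supertrace of the source,
and its leading coefficient is a product of two integrals of exponentials. One
Ward identity, together with decay at large source, fixes the rest. No singular
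Berezinian, Efetov-Wegner term or localization theorem is involved. The result
holds for every supermatrix source that damps the non-compact sector, Grassmann
entries included, and is understood as a limit when eigenvalues of the source
coincide.
\end{abstract}

\maketitle

\section{Introduction}

Efetov's supersymmetric non-linear sigma model provides a common language for
random matrices, chaotic quantum systems and disordered conductors
\cite{EfetovBook,HaakeBook}. In zero dimensions and for the unitary class, its
field is a single $4\times4$ supermatrix $Q$, all of whose correlation functions
are encoded in
\begin{equation}
Z[J]=\int\DD Q\,e^{\Str(JQ)} .
\label{eq_Z}
\end{equation}
Motivated by the functional renormalization group, Ran\c con and Balog
\cite{RB} evaluated this integral for a source $J$ that breaks the supersymmetry
completely. They found
\begin{equation}
Z[J]=e^{-I_B}\left(\cosh I_F+\frac{I_F^2+I_B^2-(\Str J)^2}{2I_FI_B}\,
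\sinh I_F\right),
\label{eq_main}
\end{equation}
where $I_F$ is the difference of the two fermionic eigenvalues of $J$, and $I_B$
is that of the two bosonic ones. The source must damp the non-compact sector
(Eq.~\eqref{eq_kappa} below), and $I_B$ is taken with positive real part. For
generic sources they also expressed $I_F$ and $I_B$ through three polynomial
invariants of $J$.

The heart of the problem is the case of a diagonal source, for which several
methods exist. In Ref.~\cite{RB}, the four Grassmann variables of the rational
parametrization are integrated out explicitly, which means expanding the whole
integrand to fourth order, and the resulting double integral is then evaluated.
Efetov's polar coordinates shorten the expansion, but their Berezinian is
singular and produces a boundary (Efetov-Wegner) term \cite{EfetovBook,Mirlin}.
In Ref.~\cite{HaakeBook} that term is fixed by imposing the Weyl symmetry. The
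Dyson-Maleev coordinates, applied to level correlations in Ref.~\cite{IS}, make
the exponent quadratic and move the work to the boundary of the integration
domain. One can also add the Gaussian contributions of the standard and
Andreev-Altshuler \cite{AA} saddles. That this sum is exact is a localization
theorem of Duistermaat-Heckman or Harish-Chandra type \cite{Z96,SZ,Z99}, which
then carries the difficulty.

Here we obtain Eq.~\eqref{eq_main} by counting the roots of a quadratic
polynomial. The variable $\Str J$ couples to a quantity whose cube is zero, so
$Z$ is quadratic in it, and only the leading coefficient has to be computed. The
other coefficients follow from the cancellation property: when a fermionic and a
bosonic eigenvalue of the source are equal, $Z$ does not depend on their common
value. This property is classical for invariant polynomials on Lie superalgebras
\cite{Stembridge,Sergeev}, and we reprove it in a few lines. The leading
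coefficient is essentially the integral that ends Efetov's calculation of level
correlations \cite{EfetovBook}, and letting a symmetry supply the missing term
is in the spirit of Ref.~\cite{HaakeBook}. Our contribution is the observation
that the leading coefficient and the cancellation property determine $Z$.

Section~\ref{sec_def} sets up the integral and derives the cancellation
property. Equation~\eqref{eq_main} and its form in terms of invariants are
proved in Section~\ref{sec_calc}. Some familiar consequences are read off in
Section~\ref{sec_known}, and Section~\ref{sec_disc} concludes. The standard
convergence and invariance properties of the integral are verified in
Appendix~\ref{app}, so that the proof uses no result from the works above.

\section{Generating function: definition, convergence and invariance
\label{sec_def}}

\subsection{Definition}

We keep the conventions of Ref.~\cite{RB}. Supermatrices carry an
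advanced-retarded index ($A,R$) and a Fermi-Bose index ($F,B$), and
$\Str J=\tr J_{FF}-\tr J_{BB}$. With $\Lambda={\rm diag}(1,1,-1,-1)$, the field
is
\begin{equation}
Q=T\Lambda T^{-1},\qquad
T=\begin{pmatrix}1&W\\ \bW&1\end{pmatrix}_{AR},\qquad
W=\begin{pmatrix}x&\nu\\ \mu&y\end{pmatrix}_{FB},\qquad
\bW=\begin{pmatrix}-x^*&\bar\mu\\ \bar\nu&y^*\end{pmatrix}_{FB},
\end{equation}
where $x\in\mathbb C$, $|y|<1$, and $\mu,\bar\mu,\nu,\bar\nu$ are Grassmann
variables. Thus $\Str Q=0$ and
\begin{equation}
Q^{AA}=2(1-W\bW)^{-1}-1,\qquad Q^{RR}=1-2(1-\bW W)^{-1}.
\label{eq_blocks}
\end{equation}
The measure is
\begin{equation}
\DD Q=-\frac{d^2x}{\pi}\,\frac{d^2y}{\pi}\,d^4\theta,\qquad
d^4\theta=d\bar\mu\,d\mu\,d\bar\nu\,d\nu,\qquad
\int d^4\theta\;\mu\bar\mu\nu\bar\nu=1,
\end{equation}
and the integrations are done from right to left. We abbreviate
\begin{equation}
a=1+|x|^2,\qquad b=1-|y|^2,\qquad r_F=\frac2a-1,\qquad r_B=\frac2b-1 .
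\end{equation}

The entries of $J$ lie in a finitely generated complex Grassmann algebra,
independent of the integration variables. They are even in the $FF$ and $BB$
blocks and odd in the other two. The sources therefore form a finite-dimensional
complex vector space. The \emph{numerical part} of a quantity is what remains
when all Grassmann generators are set to zero.

\subsection{Convergence \label{sec_conv}}

In this subsection, $J_{BB}$ and $Q_{BB}$ stand for their numerical parts. We
call a source \emph{admissible} if
\begin{equation}
\kappa\equiv\re\big(J^{AA}_{BB}-J^{RR}_{BB}\big)
-\big|J^{AR}_{BB}-(J^{RA}_{BB})^*\big|>0 .
\label{eq_kappa}
\end{equation}
Admissible sources form a convex open set. They damp the non-compact sector,
because $2|y|\le1+|y|^2$ gives
\begin{equation}
Q_{BB}=\frac1b\begin{pmatrix}1+|y|^2&-2y\\2y^*&-1-|y|^2\end{pmatrix},
\qquad \re\tr(J_{BB}Q_{BB})\ge\kappa\,r_B .
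\label{eq_damp}
\end{equation}
For $\kappa<0$ the weight instead grows exponentially near an arc of $|y|=1$.
Oscillatory sources with $\kappa=0$ are, as usual, reached as limits.

Let $\hat J$ be the traceless part of $J_{BB}$ and $\sigma={\rm diag}(1,-1)$.
Condition \eqref{eq_kappa} says that the Hermitian part of $\sigma\hat J$ is
positive definite. It is therefore preserved by $U(1,1)$ rotations, and it holds
for all $U(1,1|2)$ conjugates of diagonal sources with $I_B>0$, as considered in
Ref.~\cite{RB}. Moreover, $\hat Jv=\lambda v$ with $v\ne0$ implies
$(\re\lambda)\,v^\dagger\sigma v>0$. The two eigenvalues of $J_{BB}$ thus have
different real parts, and we give the label $A$ to the one with the larger real
part.

\subsection{Invariance and the cancellation property}

We use three standard facts, checked in Appendix~\ref{app}.
\begin{enumerate}
\item[(i)] $Z$ is holomorphic on the admissible set, and can be differentiated
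under the integral sign.
\item[(ii)] For diagonal sources, $Z\to0$ as $I_B\to+\infty$ at fixed $I_F$ and
$\Str J$.
\item[(iii)] The measure is invariant: $Z[e^MJe^{-M}]=Z[J]$ for any supermatrix
$M$ such that $e^{\tau M}Je^{-\tau M}$ is admissible for $0\le\tau\le1$.
\end{enumerate}

Let $L$ be an admissible diagonal source with complex entries. Suppose that
$l_p=l_q$ for a fermionic index $p$ and a bosonic index $q$. Then $L$ commutes
with the matrix unit $E_{pq}$, and for two new Grassmann generators
$\epsilon,\eta$,
\begin{equation}
(1+\epsilon E_{pq})\,(L+\eta E_{qp})\,(1-\epsilon E_{pq})
=L+\eta E_{qp}+\epsilon\eta\,(E_{pp}+E_{qq}).
\end{equation}
By (iii), the value of $Z$ at this source does not depend on $\epsilon$. Its
coefficient of $\epsilon\eta$ must vanish, which is the cancellation property
\begin{equation}
\left(\frac{\partial}{\partial l_p}+\frac{\partial}{\partial l_q}\right)Z[L]=0
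\qquad\text{whenever } l_p=l_q .
\label{eq_cancel}
\end{equation}

\section{Evaluation of the generating function \label{sec_calc}}

\subsection{Diagonal sources \label{sec_diag}}

Let $L={\rm diag}(l^A_F,l^A_B,l^R_F,l^R_B)$ have complex entries, and put
$I_F=l^A_F-l^R_F$, $I_B=l^A_B-l^R_B$ and $j_1=\Str L$. Admissibility means
$\re I_B>0$. Since $\tr Q_{FF}=\tr Q_{BB}$,
\begin{equation}
\Str(LQ)=I_F\,\frac{Q^{AA}_{FF}-Q^{RR}_{FF}}2
-I_B\,\frac{Q^{AA}_{BB}-Q^{RR}_{BB}}2+j_1N,
\qquad N=\frac12\tr Q_{FF}.
\label{eq_split}
\end{equation}
The two fractions have numerical parts $r_F$ and $r_B$. The quantity $N$ is even
and has no numerical part, so $N^3=0$. Hence $Z[L]$ depends only on $I_F$, $I_B$
and $j_1$, and it is \emph{a polynomial of degree at most two in $j_1$}.

\subsubsection{The leading coefficient}

To find the coefficient $C$ of $j_1^2$, we need $N$ only to lowest order. By
Eq.~\eqref{eq_blocks}, $N$ is the difference of the following two matrix
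elements, which the Schur complement formula gives up to quartic terms:
\begin{equation}
\begin{split}
\big[(1-W\bW)^{-1}\big]_{FF}&=\frac1a+\frac1{a^2}\Big[\nu\bar\nu
+\frac1b(x\bar\mu+y^*\nu)(y\bar\nu-x^*\mu)\Big]+\dots,\\
\big[(1-\bW W)^{-1}\big]_{FF}&=\frac1a+\frac1{a^2}\Big[\bar\mu\mu
+\frac1b(y\bar\mu-x^*\nu)(x\bar\nu+y^*\mu)\Big]+\dots
\end{split}
\end{equation}
The terms in $xy$ and $x^*y^*$ cancel in the difference. Using
$b+|x|^2+|y|^2=a$, we get
\begin{equation}
N=\frac{\mu\bar\mu+\nu\bar\nu}{ab}+\dots,\qquad\text{and so, exactly,}\qquad
\frac{N^2}2=\frac{\mu\bar\mu\nu\bar\nu}{a^2b^2}.
\end{equation}
This factor contains all four Grassmann variables, so the rest of the integrand
can be replaced by its numerical part:
\begin{equation}
C=-\int\frac{d^2x}{\pi a^2}\,e^{I_Fr_F}\int\frac{d^2y}{\pi b^2}\,e^{-I_Br_B}
=-\frac14\int_{-1}^1\!dr_F\,e^{I_Fr_F}\int_1^\infty\!dr_B\,e^{-I_Br_B}
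=-\frac{e^{-I_B}\sinh I_F}{2I_FI_B}.
\label{eq_C}
\end{equation}
In the variables $s=I_B-I_F$ and $t=I_B+I_F$, this reads
\begin{equation}
(t^2-s^2)\,C=e^{-t}-e^{-s}.
\label{eq_Cst}
\end{equation}

\subsubsection{The remaining coefficients}

Regard $Z[L]$ as a function of $(s,t,j_1)$. The four instances of
Eq.~\eqref{eq_cancel} are
\begin{equation}
\begin{array}{c|cccc}
(l_p,l_q)&\ (l^A_F,l^A_B)\ &\ (l^R_F,l^R_B)\ &\ (l^R_F,l^A_B)\ &
\ (l^A_F,l^R_B)\ \\[2pt]\hline
2(l_p-l_q)&j_1-s&j_1+s&j_1-t&j_1+t\\
\partial_{l_p}+\partial_{l_q}&2\partial_t&-2\partial_t&2\partial_s&-2\partial_s
\end{array}
\end{equation}
Thus $\partial_tZ$ vanishes at $j_1=\pm s$, and $\partial_sZ$ vanishes at
$j_1=\pm t$. Each has degree at most two in $j_1$, and we know its $j_1^2$
coefficient and two of its roots. Therefore
\begin{equation}
\partial_tZ=(j_1^2-s^2)\,\partial_tC,\qquad
\partial_sZ=(j_1^2-t^2)\,\partial_sC,
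\label{eq_grad}
\end{equation}
first for $st\neq0$ and then everywhere by continuity.

By Eq.~\eqref{eq_Cst}, the following two expressions define the same function:
\begin{equation}
\Delta\equiv Z-(j_1^2-s^2)\,C-e^{-s}=Z-(j_1^2-t^2)\,C-e^{-t}.
\end{equation}
Equation~\eqref{eq_grad} gives $\partial_t\Delta=0$ from the first and
$\partial_s\Delta=0$ from the second. At fixed $j_1$, the function $\Delta$ is
then constant on the connected domain $\re(s+t)>0$. By (ii) it tends to zero as
$I_B\to+\infty$. Hence $\Delta=0$, that is,
\begin{equation}
Z[L]=e^{I_F-I_B}+\big[(I_B-I_F)^2-j_1^2\big]\,
\frac{e^{-I_B}\sinh I_F}{2I_FI_B}.
\label{eq_diag}
\end{equation}
Since $e^{I_F}-\sinh I_F=\cosh I_F$, this is Eq.~\eqref{eq_main}.

\subsection{Arbitrary sources \label{sec_arb}}

Taylor expansion in the nilpotent parts extends Eq.~\eqref{eq_diag} to diagonal
sources with even Grassmann entries. Call an admissible source \emph{regular} if
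its numerical part has four distinct eigenvalues. Such a source is
diagonalizable: one diagonalizes the numerical part and removes the remaining
off-diagonal entries order by order in the Grassmann generators.

Consider the map $(M,L)\mapsto e^MLe^{-M}$, with $L$ diagonal and $M$ of zero
diagonal. At $M=0$ and regular $L$, its differential $[dM,L]+dL$ is invertible.
The inverse function theorem then has two consequences. First, the eigenvalues of
a regular source are locally holomorphic. The right-hand side of
Eq.~\eqref{eq_main} is even in $I_F$, and the sign of $I_B$ was fixed in
Section~\ref{sec_conv}, so it is a single-valued holomorphic function on the
regular set. Second, all sources near a regular diagonal one have the form
$e^MLe^{-M}$ with small $M$, and Eq.~\eqref{eq_main} holds for them by (iii).

The regular set is obtained from the convex admissible set by removing the zeros
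of a non-zero complex polynomial, so it is connected and dense. The identity
theorem and (i) now give the main result:
\begin{quote}
\emph{Equation~\eqref{eq_main} holds for every regular source. At every other
admissible source, its right-hand side has a limit through regular sources, and
this limit is $Z[J]$.}
\end{quote}

\subsection{Expression in terms of invariants}

With $j_n=\Str J^n$, the invariants introduced in Ref.~\cite{RB} are
\begin{equation}
i_1=j_1^2,\qquad i_2=j_1j_3-\tfrac34j_2^2,\qquad
i_3=j_1^2j_4-2j_1j_2j_3+j_2^3 .
\end{equation}
They do not change under $J\to J+c$, because $dj_n/dc=nj_{n-1}$ and $j_0=0$. As
in that work, we may therefore evaluate them on the eigenvalues
$l_F^{A,R}=j_1/4\pm I_F/2$ and $l_B^{A,R}=-j_1/4\pm I_B/2$. Writing
$\Sigma=I_F^2+I_B^2$ and $D=I_F^2-I_B^2$, we have
\begin{equation}
j_2=\frac D2,\qquad j_3=\frac{j_1}{16}(i_1+6\Sigma),\qquad
j_4=\frac D{16}(3i_1+2\Sigma),
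\end{equation}
and hence
\begin{equation}
i_2=\frac{i_1^2+6i_1\Sigma-3D^2}{16},\qquad
i_3=\frac D8\big(i_1^2-2i_1\Sigma+D^2\big)=-\frac D6\big(4i_2-i_1^2\big).
\label{eq_i23}
\end{equation}
The second relation gives $D$, and the first then gives $\Sigma$. We obtain
\begin{equation}
I_{F,B}^2=\frac{\Sigma\pm D}2
=\frac{9i_3^2}{i_1(4i_2-i_1^2)^2}+\frac{4i_2}{3i_1}-\frac{i_1}{12}
\mp\frac{3i_3}{4i_2-i_1^2},
\label{eq_IFIB}
\end{equation}
with the upper signs for $I_F$, in agreement with Ref.~\cite{RB}. By continuity
from the regular set, Eqs.~\eqref{eq_main} and \eqref{eq_IFIB} express $Z[J]$
through $i_1,i_2,i_3$ for every admissible source at which $i_1(4i_2-i_1^2)$ has
non-zero numerical part.\footnote{Some such restriction is unavoidable. By
Eq.~\eqref{eq_i23}, the diagonal sources with $j_1=0$ and $(I_F,I_B)=(0,4)$ or
$(3,5)$ have the same $i_1,i_2,i_3$. Yet $Z$ equals $3e^{-4}$ for the first and
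$(16e^{-2}-e^{-8})/15$ for the second.}

If $J_{FB}=J_{BF}=0$, the eigenvalues of $J$ are those of its two diagonal
blocks. Equation~\eqref{eq_main} then holds for all admissible sources of this
form, with
\begin{equation}
I_F^2=2\tr J_{FF}^2-(\tr J_{FF})^2,\qquad
I_B^2=2\tr J_{BB}^2-(\tr J_{BB})^2 .
\end{equation}

\section{Recovering known results \label{sec_known}}

\subsection{Normalization and the two saddles}

If $l^A_F=l^A_B$ or $l^R_F=l^R_B$, Eq.~\eqref{eq_diag} reduces to
$Z[L]=e^{\Str(L\Lambda)}$. In particular $Z[\gamma\Lambda/2]=1$ for
$\re\gamma>0$. This is usually taken from the Parisi-Sourlas-Efetov-Wegner
theorem, whereas here it comes out of the calculation. Likewise, $Z[L]$ is affine
in $i_1$, equal to $e^{-s}$ at $i_1=s^2$ and to $e^{-t}$ at $i_1=t^2$. For
$I_F\neq0$, linear interpolation gives
\begin{equation}
Z[L]=e^{-s}\,\frac{t^2-i_1}{t^2-s^2}+e^{-t}\,\frac{i_1-s^2}{t^2-s^2}.
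\end{equation}
The two terms are the contributions of the standard and Andreev-Altshuler
saddles listed in Ref.~\cite{RB}.

\subsection{Level correlations}

Equation~\eqref{eq_diag} can be written as
$Z[L]=e^{I_F-I_B}+4(l^A_F-l^A_B)(l^R_F-l^R_B)\,C$. At $L=\gamma\Lambda/2$ both
factors in parentheses vanish, so that
\begin{equation}
-\frac12\frac{\partial^2\log Z}{\partial l^A_F\,\partial l^R_F}
=-2C=\frac{1-e^{-2\gamma}}{2\gamma^2}.
\end{equation}
As $\gamma\to-i\omega$ with real $\omega\ne0$, the real part tends to
$-\sin^2\omega/\omega^2$, the connected two-level function of the Gaussian
Unitary Ensemble. The one coefficient that we had to compute is thus the level
correlation function itself.

\section{Discussion \label{sec_disc}}

We have derived the generating function of the zero-dimensional unitary sigma
model for all admissible sources. The only integrals evaluated are the two
exponential integrals of Eq.~\eqref{eq_C}, and the only Grassmann expansion
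carried out is that of $\tr Q_{FF}$ to lowest order. The advanced-retarded
exchange symmetry of Ref.~\cite{RB}, which makes $Z$ even in $\Str J$, follows
from the result and was not needed as an input.

The argument closes because four Grassmann variables give a polynomial of degree
two, while the cancellation property provides two roots for each of
$\partial_sZ$ and $\partial_tZ$. For larger supermatrices or other symmetry
classes the degree is higher, and this count does not apply as it stands. It
would be interesting to know what further information determines the generating
function in those cases.

\appendix

\section{Convergence and invariance of the integral \label{app}}

Properties (i)--(iii) belong to the usual construction of the model
\cite{HaakeBook,Z96,Z98}. We verify them for completeness.

\emph{Bounded $x$.} Let $f$ be $e^{\Str(JQ)}$ times a polynomial in the entries
of $Q$, $W$ and $\bW$. The Grassmann coefficients of $Q$ are polynomials in
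$x,x^*,y,y^*,1/a,1/b$. By Eq.~\eqref{eq_damp}, each coefficient of $f$, and each
of its derivatives, is therefore $O(b^{-m}e^{-\kappa r_B})$ for some $m$. This
holds uniformly for bounded $x$ and locally uniformly in $J$. In particular,
total derivatives in $y$ or $y^*$ integrate to zero.

\emph{Large $x$.} The eigenspaces of $Q$ for $-1$ and $+1$ are given by
$v^A=Wv^R$ and $v^R=\bW v^A$. Let $w$ be the rotation
$(v^A_F,v^R_F)\mapsto(-v^R_F,v^A_F)$, which leaves the bosonic components alone.
Solving these linear relations in the rotated components shows that
$wQw^{-1}=Q(W',\bW')$, with
\begin{equation}
W'=\begin{pmatrix}-1/x&\nu/x\\ \mu/x&\ y-\mu\nu/x\end{pmatrix},\qquad
\bW'=\begin{pmatrix}1/x^*&\bar\mu/x^*\\
\bar\nu/x^*&\ y^*+\bar\nu\bar\mu/x^*\end{pmatrix}.
\end{equation}
At fixed $x$, the Grassmann variables are rescaled, and $y,y^*$ are shifted by
nilpotent amounts independent of $y$. The shifts only produce total derivatives.
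For $f$ of the above type in the primed variables, it follows that
\begin{equation}
\int d^2y\,d^4\theta\,f=|x|^{-4}\int d^2y'\,d^4\theta'\,f,\qquad x'=-1/x .
\label{eq_chart}
\end{equation}
Since $d^2x/|x|^4=d^2x'$, we get $Z[J]=Z_<[J]+Z_<[wJw^{-1}]$, where $Z_<$ is the
integral restricted to $|x|\le1$. The same splitting holds with any polynomial in
$Q$ inserted, and dominated convergence gives (i). For a diagonal source with
fixed $I_F,j_1$ and real $I_B\ge1$, both integrands are
$O(I_B^2b^{-m}e^{-I_Br_B})$. As $r_B\geq1$, we have
$e^{-I_Br_B}\le e^{1-I_B}e^{-r_B}$, which gives (ii).

\emph{Invariance.} Let $M$ have the $AR$ blocks
$\left(\begin{smallmatrix}\alpha&\beta\\ \gamma&\delta\end{smallmatrix}\right)$.
Letting $1+M$ act on the two eigenspaces, one finds that the variation
$\xi Q=[M,Q]$ is produced by the vector field
\begin{equation}
\xi W=\beta+\alpha W-W\delta-W\gamma W,\qquad
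\xi\bW=\gamma+\delta\bW-\bW\alpha-\bW\beta\bW .
\label{eq_xi}
\end{equation}
The differential of $\xi W$ is
$dW\mapsto(\alpha-W\gamma)\,dW-dW(\delta+\gamma W)$. Left and right
multiplications have zero supertrace, because each row and each column of $W$ has
one even and one odd entry. The same is true for $\bW$. Hence $\xi$ has zero
divergence, and $\xi e^{\Str(JQ)}$ is a sum of total derivatives.

Its integral over $|x|\le\rho$ thus reduces to a flux through the circle
$|x|=\rho$, with densities $\int d^2y\,d^4\theta\,(\xi x)\,e^{\Str(JQ)}$ and its
analogue for $x^*$. Now $\xi x=x^2\,\xi x'$, and $\xi x'$ is a polynomial in the
entries of $W'$, by Eq.~\eqref{eq_xi} applied to $wMw^{-1}$. The same holds for
$x^*$ and $\bW'$. By Eq.~\eqref{eq_chart} the densities are $O(\rho^{-2})$, so
the flux vanishes as $\rho\to\infty$. Therefore
$\int\DD Q\,\Str([M,J]Q)\,e^{\Str(JQ)}=0$ for every admissible $J$. This says
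that $Z[e^{\tau M}Je^{-\tau M}]$ has zero $\tau$ derivative, which is (iii).

\end{document}
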